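# A Reciprocity Law for Linear Functionals in Almost Every Instrumental Variables Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonparametric instrumental variables models, a linear functional is estimable at the $\sqrt n$ rate only if an adjoint integral equation has a solution. Non-uniqueness of this solution is usually treated as an obstacle. We show that it is a source of estimability. For almost every positive continuous density of regressors and instruments on a rectangle, the minimax risk for the functional (with the density known), multiplied by the width of the set of approximate solutions of the homogeneous adjoint equation, is $O(n^{-1/2}\log^2 n)$. For almost every such density, non-uniqueness also implies existence, and existence implies completeness. The weights range over prescribed countable families of continuous functions. The exceptional densities are null under every Gaussian prior whose Cameron–Martin space contains the products of these weights.

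We prove two converses. For densities with independent coefficients and a regular monotone variance profile, convergence of one series decides both existence and non-uniqueness. For a class of severely ill-posed isotropic Gaussian designs and sufficiently smooth weights, the product equals $n^{-1/2+o(1)}$ and we find both exponents. For infinitely smooth designs and sufficiently smooth structural functions, not knowing the density costs at most a factor $n^{\varepsilon}$.

**Keywords:** Instrumental variables, partial identification, genericity, minimax rates.

**JEL Codes:** C13, C14, C26.

## 1 Introduction

Consider a structural relation with endogenous regressors $X$ and instruments $Z$:
$$Y=m_0(X)+\epsilon,\qquad E[\epsilon|Z]=0. \tag{1}$$
The function $m_0$ is hard to estimate, so attention often turns to summaries such as weighted average derivatives. These take the form
$$\langle\nu,m_0\rangle\equiv\int\nu(x)m_0(x)\,dx \tag{2}$$
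for a known weight $\nu$. By Severini and Tripathi (2012), regular $\sqrt n$ estimation of (2) requires a square integrable solution of
$$E[\theta_0(Z)|X=x]=\nu(x)/f_X(x). \tag{3}$$

Santos (2011) builds an estimator on (3). He argues that $\theta_0$ will seldom be unique, because instruments vary in ways that regressors do not detect, and much of his paper is devoted to overcoming this difficulty. Existence of $\theta_0$ remains an assumption. It is natural to ask when that assumption holds, and how much precision is lost when it fails.

This paper shows that both answers are governed by the non-uniqueness itself. Call the density of $(X,Z)$ the *design*. Let $R_n(\nu)$ be the minimax risk for (2) at a known design. Let $W_n(r)$ measure how far $\theta$ can move in a direction $r$ while changing the left side of (3) by at most $n^{-1/2}$. We prove three results.

First, for almost every design,
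$$R_n(\nu)\,W_n(r)=O(n^{-1/2}\log^2 n). \tag{4}$$
Thus poor identification of the nuisance parameter guarantees good estimation of the functional. At the extreme, a nonzero solution of $E[\theta(Z)|X]=0$ makes (3) solvable for all weights in a prescribed countable family, and makes $m_0$ identified. No source condition, link condition or bound on ill-posedness is imposed. Nor is a particular prior: the exceptional set is null along every line in suitable directions.

Second, we characterize solvability for random designs with independent coefficients and monotone variances, under a mild regularity condition. Let $D_j$ be the effective number of instrument modes that interact with the $j$th regressor mode. If $\sum_j1/D_j<\infty$, then (3) has infinitely many solutions for every sufficiently smooth weight. Otherwise it has none for any fixed nonzero weight. A unique solution has probability zero. The criterion needs only four moments and covers both mild and severe ill-posedness. Counting variables does not settle the question: our analytic example requires more than twice as many instruments as regressors, and in our squared exponential example no number suffices.

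Third, (4) is an equality of exponents in a class of severely ill-posed Gaussian designs. For sufficiently smooth weights,
$$R_n(\nu)=n^{-\gamma/2+o(1)},\qquad W_n(r)=n^{-(1-\gamma)/2+o(1)}. \tag{5}$$
The number $\gamma\in[0,1]$ depends only on the dimensions and volumes of the supports. When the supports coincide, the rate is $n^{-1/4+o(1)}$ throughout the class.

The closest earlier work concerns generic identification. Andrews (2011) and Chen et al. (2014) show that the completeness condition of Newey and Powell (2003) is generic in certain senses. The latter authors note that their construction does not control the strength of identification. Stinchcombe (working paper) studies generic existence of the instrumental regression. Chen and Santos (2018) identify nonzero solutions of $E[\theta(Z)|X]=0$ with local overidentification. In their terminology, we show that local overidentification almost always implies (3).

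Rates of convergence have been obtained under link conditions (Chen and Reiss, 2011; Breunig and Johannes, 2016) and source conditions (Bennett et al., 2022, 2023). These assume an alignment between the operator and the functions of interest, which we derive. Graham and Rotnitzky (2026) show that non-uniqueness can undermine locally uniform inference as the design varies. Our statements hold at a fixed design.

Our proofs borrow several ideas. The argument for (4) is a two-sided, convex version of rank-one spectral averaging (Simon and Wolff, 1986), and our null sets are modeled on those of Aronszajn (1976). The link between risk and modulus of continuity follows Donoho (1994). The second result uses Latała (2005) and the small-ball method of Koltchinskii and Mendelson (2015). The third combines scaling by the dual variables of an assignment problem (Olschowka and Neumaier, 1996) with Gaussian invertibility and Schur complement bounds (Sankar et al., 2006; Cook, 2018).

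Section 2 presents examples, Section 3 establishes (4), and Section 4 gives the converses. Section 5 concludes. Proofs are collected in Appendix B.

## 2 Examples

Let $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Z\subset\mathbb R^{d_z}$ be compact rectangles. A design is a strictly positive continuous function $f$ on $\mathcal X\times\mathcal Z$, and $(X,Z)$ has density $f/\int f$. Norms and inner products refer to Lebesgue measure. For any square integrable $f$, define
$$Kh(z)\equiv\int f(x,z)h(x)\,dx,\qquad K^*\theta(x)\equiv\int f(x,z)\theta(z)\,dz.$$
Up to normalization, (3) reads $K^*\theta_0=\nu$. Completeness, or identification of $m_0$ in $L^2$, means that $K$ is injective. A solution $\theta_0$ is unique exactly when $K^*$ is injective. We write $\nu\otimes r$ for the function $\nu(x)r(z)$.

**Example 2.1.** Let $Z=(Z_1,Z_2)$, with $Z_2$ uniform and independent of $(X,Z_1)$. Any $r(z_2)$ with mean zero satisfies $K^*r=0$, yet (3) may have no solution. Now replace $f$ by $f+\tau\,\nu\otimes r$, for continuous $\nu$ and $r\ne0$ and any small $\tau\neq0$. Then $r/(\tau\|r\|^2)$ solves the equation $K^*\theta=\nu$. On this line of designs, unused variation in the instrument coexists with failure of (3) at no more than one point. ■

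**Example 2.2.** If $X$ and $Z$ are exchangeable measurements, or consecutive states of a stationary reversible process, then $\mathcal X=\mathcal Z$ and $f(x,z)=f(z,x)$. Hence $K=K^*$. ■

**Example 2.3.** Let $\{u_j\}$ and $\{v_k\}$ be the orthonormal cosine bases of $L^2(\mathcal X)$ and $L^2(\mathcal Z)$. Order them by their eigenvalues $1=a_1\le a_2\le\cdots$ and $1=b_1\le b_2\le\cdots$ under $I-\Delta$. Let
$$f=\sum_{j,k}\sigma_{jk}(g_{jk}+\xi_{jk})\,u_j\otimes v_k, \tag{6}$$
where the $g_{jk}$ are square summable constants, the $\xi_{jk}$ are independent standard normal, and
$$\sigma_{jk}^2=\exp\{-\Phi(a_j+b_k)\}. \tag{7}$$
The choice $\Phi(t)=p\log t$, with $p>(d_x+d_z)/2$, gives a Matérn field. The choice $\Phi(t)=t^\rho$, with $0<\rho\le1$, gives an infinitely smooth field. It is analytic for $\rho=1/2$ and squared exponential for $\rho=1$. All these fields are continuous, and taking $g_{11}$ large makes $f$ positive with probability close to one. ■

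## 3 Nuisance Parameter and Risk

### 3.1 Risk and Width

**Assumption 3.1.** *(i) The parameter set $\mathcal M$ is a closed, convex and symmetric subset of the unit ball of $L^2(\mathcal X)$; (ii) its linear span is dense.*

Suitably scaled Hölder, Sobolev and $L^2$ balls all qualify. For an i.i.d. sample of size $n$, define
$$R_n(\nu)\equiv\inf_{\hat\psi}\sup E|\hat\psi-\langle\nu,m_0\rangle|.$$
The supremum is over $m_0\in\mathcal M$ and laws with design $f$ that satisfy (1) and $E[\epsilon^2|Z]\le1$. The estimator may depend on $f$; Section 3.4 treats unknown designs.

Let $\|e\|_{\mathcal M}\equiv\sup_{h\in\mathcal M}|\langle e,h\rangle|$, and define
$$\omega(\eta)\equiv\sup\{\langle\nu,h\rangle:h\in\mathcal M,\ \|Kh\|\le\eta\},$$
$$w(\eta)\equiv\sup\{\langle r,\theta\rangle:\|\theta\|\le1,\ \|K^*\theta\|_{\mathcal M}\le\eta\}.$$
The *width* is $W_n(r)\equiv w(n^{-1/2})$. It measures the extent, in direction $r$, of the changes in $\theta$ that alter the bias of $n^{-1}\sum_iY_i\theta(Z_i)$ by at most order $n^{-1/2}$. These changes form a population analogue of the set estimator in Santos (2011), recentered at zero. The width is defined whether or not (3) is solvable.

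**Lemma 3.1.** *Let Assumption 3.1 hold and $f$ be a design. Then:*

*(i) $R_n(\nu)\asymp\omega(n^{-1/2})$, with constants depending only on $f$.*

*(ii) As $\eta\downarrow0$, $\omega(\eta)/\eta\to\inf\{\|\theta\|:K^*\theta=\nu\}$, where $\inf\emptyset=\infty$.*

*(iii) $W_n(r)$ converges to the norm of the projection of $r$ on $\ker K^*$.*

Thus $\sqrt nR_n(\nu)$ is bounded when (3) is solvable, and diverges otherwise.

### 3.2 Negligible Sets

Fix countable families $\mathcal N\subset C(\mathcal X)$ and $\mathcal R\subset C(\mathcal Z)$ of nonzero functions, each with dense span in $L^2$. For instance, $\mathcal N$ may consist of a basis and the weights of interest.

A Borel set $E\subset C(\mathcal X\times\mathcal Z)$ is *null in the direction* $e$ if $\{\tau:f+\tau e\in E\}$ has Lebesgue measure zero for every $f$. A set is *negligible* if it is covered by countably many Borel sets, each null in some direction $\nu\otimes r$ with $\nu\in\mathcal N$ and $r\in\mathcal R$. A property holds for *almost every design* if it fails only on a negligible set.

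**Remark 3.1.** Suppose $e\ne0$ belongs to the Cameron–Martin space of a Gaussian field $f$. Then $f=f'+\xi e$, with $\xi$ a nondegenerate normal variable independent of $f'$. By Fubini's theorem, a set that is null in the direction $e$ has probability zero. Negligible sets are therefore null under every Gaussian prior whose Cameron–Martin space contains the products $\nu\otimes r$, whatever its mean and its remaining covariance structure. The same argument applies to an arbitrary design perturbed by a series in all these products, with independent absolutely continuous coefficients. ■

### 3.3 Main Result

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\nu$ and $r$ be continuous and nonzero.*

*(i) For any continuous $f$, let $\omega_\tau$ and $w_\tau$ be the moduli of $f+\tau\,\nu\otimes r$. For all $\eta,t>0$, the set*
$$\{\tau\in\mathbb R:\omega_\tau(\eta)\,w_\tau(\eta)\ge t\eta\}$$
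*has diameter at most $2/t$.*

*(ii) The designs for which (4) fails lie in a set that is null in the direction $\nu\otimes r$. In particular, almost every design satisfies (4) for all $\nu\in\mathcal N$ and $r\in\mathcal R$.*

When the width does not vanish, the logarithm can be removed. This yields a substitute for the Fredholm alternative, which is not available for equations of the first kind.

**Theorem 3.2.** *Let Assumption 3.1 hold. For almost every design, exactly one of the following is true.*

*(i) Equation (3) is solvable and $R_n(\nu)=O(n^{-1/2})$ for every $\nu\in\mathcal N$, and $K$ is injective.*

*(ii) Equation (3) has no solution and $\sqrt nR_n(\nu)\to\infty$ for every $\nu\in\mathcal N$, and $K^*$ is injective.*

**Remark 3.2.** Santos (2011) allows both $\theta_0$ and $m_0$ to be unidentified. The two possibilities turn out to be very different. Non-injectivity of $K^*$ almost always delivers (3). In contrast, the designs where (3) holds for a prespecified weight while completeness fails are negligible. Economic restrictions can of course confine a design to a negligible set, as in Example 2.1, and the constants may be large near such designs. ■

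Theorem 3.1 also gives a rate in Example 2.2 without any condition on ill-posedness.

**Proposition 3.1.** *Let Assumption 3.1 hold, $f$ be symmetric and continuous, and $\nu$ be continuous. For almost every $\tau$ such that $f+\tau\,\nu\otimes\nu$ is a design, that design has $R_n(\nu)=O(n^{-1/4}\log n)$.*

### 3.4 Unknown Design

For smooth designs, a minimum distance estimator of the type in Newey and Powell (2003) and Ai and Chen (2003) nearly attains $R_n(\nu)$. Let $v^L=(v_1,\dots,v_L)'$, let $\Pi_L$ project on the span of these functions, and define
$$\hat m\in\arg\min_{m\in\mathcal M}\Big\|\frac1n\sum_{i=1}^nv^L(Z_i)\{Y_i-m(X_i)\}\Big\|.$$

**Proposition 3.2.** *Let Assumption 3.1 hold, with $\mathcal M$ bounded in a Sobolev space of order greater than $d_x/2$. Suppose the design satisfies $\|(I-\Pi_L)K\|=O(L^{-q})$ for every $q$. For any $\varepsilon>0$ and $L=\lceil n^{2\varepsilon}\rceil$, uniformly over the laws defining $R_n(\nu)$,*
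$$E|\langle\nu,\hat m-m_0\rangle|=O(n^{\varepsilon}R_n(\nu)).$$

## 4 Sharpness

Inequality (4) can be strict. If (3) is solvable and $r=Kh$ for some $h\in\mathcal M$, then the product is $O(1/n)$. This is what happens in the familiar diagonal models when $\nu$ and $r$ are singular functions. We now consider random designs that have no such alignment built in.

### 4.1 Solvability

We keep the expansion (6), but drop normality and the form (7).

**Assumption 4.1.** *(i) The $\xi_{jk}$ are independent, atomless and centered, with $\inf E\xi_{jk}^2>0$ and $\sup E\xi_{jk}^4<\infty$; (ii) $\sum g_{jk}^2<\infty$ and $\sum\sigma_{jk}^2<\infty$; (iii) $\sigma_{jk}>0$ is nonincreasing in $k$, and $\inf_j\sigma_{jk}/\sigma_{j1}>0$ for each $k$.*

Write $h_j=\langle h,u_j\rangle$, and define
$$s_j^2\equiv\sum_k\sigma_{jk}^2,\qquad D_j\equiv\frac{s_j^2}{\sigma_{j1}^2},\qquad \mathcal S\equiv\Big\{\nu:\sum_j\frac{\nu_j^2}{s_j^2}<\infty\Big\}.$$
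The next theorem concerns only the operator, so it remains true after conditioning on $f$ being a design.

**Theorem 4.1.** *Let Assumption 4.1 hold.*

*(i) If $\sum_j1/D_j<\infty$, then almost surely the range of $K^*$ equals $\mathcal S$, the kernel of $K^*$ is infinite dimensional, and $\|Kh\|^2\asymp\sum_js_j^2h_j^2$ uniformly in $h$.*

*(ii) If $\sum_j1/D_j=\infty$, then almost surely $K^*\theta\in\mathcal S$ implies $\theta=0$. Moreover, for each fixed nonzero $\nu\in L^2(\mathcal X)$, the equation $K^*\theta=\nu$ almost surely has no solution.*

For nonzero weights in $\mathcal S$, therefore, (3) is solvable if and only if $K^*$ fails to be injective. Part (i) also derives a two-sided link condition from primitive assumptions.

**Proposition 4.1.** *In Example 2.3, if $\Phi(t)=t^\rho$ with $0<\rho\le1$, then case (i) of Theorem 4.1 holds exactly when $(1-\rho)d_z>d_x$. For the Matérn field, the same criterion applies with $\rho=0$.*

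Take $\mathcal N$ and $\mathcal R$ to be the cosine bases. Proposition 4.1 and Remark 3.1 then show that neither branch of Theorem 3.2 is negligible.

### 4.2 Exact Rates

**Assumption 4.2.** *(i) The field $f$ is given by (6) and (7), with independent standard normal $\xi_{jk}$ and $\sum g_{jk}^2<\infty$; (ii) $\Phi$ is increasing, concave and continuously differentiable on $[1,\infty)$, and $\Phi(t)/(\log t)^2\to\infty$; (iii) $\mathcal M$ contains $\{h:\sum_ja_j^\alpha h_j^2\le c\}$ for some $\alpha,c>0$.*

Under this assumption the singular values of $K$ decay faster than every power. Weyl's law gives $a_j\sim C_{d_x}(j/|\mathcal X|)^{2/d_x}$, where $|\mathcal X|$ is the volume, and likewise for $b_j$. Hence
$$\gamma\equiv\lim_{j\to\infty}\frac{a_j}{a_j+b_j}=\begin{cases}1,&d_z>d_x,\\[2pt] \dfrac{|\mathcal Z|^{2/d}}{|\mathcal X|^{2/d}+|\mathcal Z|^{2/d}},&d_z=d_x=d,\\[8pt] 0,&d_z<d_x.\end{cases}$$
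Volumes are measured in the units in which the field is isotropic.

**Theorem 4.2.** *Let Assumptions 3.1 and 4.2 hold. Fix nonzero $\nu$ and $r$ with $\sum_j\nu_j^2/\sigma_{j1}^2<\infty$ and $\sum_k\langle r,v_k\rangle^2/\sigma_{1k}^2<\infty$. Almost surely on the event that $f$ is positive, (5) holds. In particular,*
$$R_n(\nu)\,W_n(r)=n^{-1/2+o(1)}.$$
*If $\mathcal M$ is also bounded in a Sobolev space of order greater than $d_x/2$, then the estimator of Proposition 3.2 has risk at most $n^{-\gamma/2+\varepsilon+o(1)}$.*

**Remark 4.1.** The exponent depends neither on $\Phi$ nor on the smoothness of $m_0$. As an illustration, take $\Phi(t)=t^{1/2}$, one regressor, and variables supported on $[0,1]$. With one instrument, $R_n(\nu)=n^{-1/4+o(1)}$. With two, $R_n(\nu)=n^{-1/2+o(1)}$, although (3) fails. With three, (3) holds and $R_n(\nu)=O(n^{-1/2})$. ■

## 5 Conclusion

For almost every design, the indeterminacy of the nuisance parameter in (3) bounds the difficulty of estimating the functional. In the random designs of Section 4, it determines whether $\sqrt n$ estimation is possible and, under Assumption 4.2, the exact exponent.

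Our upper bounds concern continuous weights and designs with a joint density. They do not cover indicator weights or variables shared by $X$ and $Z$. The loss from an unknown design is controlled only under the conditions of Proposition 3.2.

## APPENDIX A - Notation and Definitions

The symbols $c$ and $C$ denote positive constants that may change between lines. The norm of a matrix is its operator norm, and $e_k$ is the $k$th unit vector of $\ell^2$. We identify $K$ with the matrix $K_{kj}=\langle v_k,Ku_j\rangle$. An operator $A$ is *bounded below* on a subspace if $\|Ah\|\ge c\|h\|$ there.

The moduli $\omega$ and $w$ are nondecreasing. Rescaling a feasible element shows that
$$\omega(t\eta)\le t\,\omega(\eta),\qquad w(t\eta)\le t\,w(\eta)\qquad(t\ge1). \tag{8}$$
In particular, normalizing $f$ changes them only by constant factors. By weak compactness of $\mathcal M$ and of the unit ball, both are upper semicontinuous in $f$.

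We use two published inequalities.

**(F1)** (Latała, 2005.) A matrix $B$ with independent centered entries satisfies
$$E\|B\|\le C\Big\{\max_k\Big(\sum_jEB_{kj}^2\Big)^{1/2}+\max_j\Big(\sum_kEB_{kj}^2\Big)^{1/2}+\Big(\sum_{j,k}EB_{kj}^4\Big)^{1/4}\Big\}.$$
This extends to infinite matrices by monotone convergence.

**(F2)** Let $V_1,\dots,V_N$ be independent, and let $\mathcal C$ be a suitably measurable class of sets with VC dimension $D$. With probability at least $1-e^{-2Nt^2}$,
$$\sup_{S\in\mathcal C}\Big|\frac1N\sum_i\big(1\{V_i\in S\}-P(V_i\in S)\big)\Big|\le C\sqrt{D/N}+t.$$
This follows from symmetrization, the entropy bound for VC classes and the bounded differences inequality (Boucheron et al., 2013). None of these steps requires identical distributions.

## APPENDIX B - Proofs of Results

**Proof of Lemma 3.1:** The infimum over $\theta$ of $\eta\|\theta\|-\langle\theta,Kh\rangle$ is zero if $\|Kh\|\le\eta$, and $-\infty$ otherwise. Since $\mathcal M$ is convex and weakly compact, the minimax theorem gives
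$$\omega(\eta)=\inf_\theta\{\|\nu-K^*\theta\|_{\mathcal M}+\eta\|\theta\|\}. \tag{9}$$

For (i), we may assume $\int f=1$ by (8). Because $f$ is bounded above and away from zero, $E[h^2(X)|Z]\le C$ for $h\in\mathcal M$. The estimator $n^{-1}\sum_iY_i\theta(Z_i)$ therefore has bias $\langle K^*\theta-\nu,m_0\rangle$ and variance at most $C\|\theta\|^2/n$. The upper bound follows from (9).

For the lower bound, take $h\in\mathcal M$ with $\|Kh\|\le n^{-1/2}$, and let $U\sim N(0,1/2)$ be independent of $(X,Z)$. Compare the model $m_0=0$, $Y=U$ with the model $m_0=ch$, $Y=cE[h(X)|Z]+U$. For small $c$, both satisfy $E[\epsilon|Z]=0$ and $E[\epsilon^2|Z]\le1$. The Kullback–Leibler divergence between the samples is at most $Cn\|Kh\|^2\le C$. Le Cam's two-point bound gives $R_n(\nu)\ge c'|\langle\nu,h\rangle|$.

For (ii), (9) gives $\omega(\eta)/\eta\le\|\theta\|$ for every solution $\theta$. Conversely, suppose $\omega(\eta_i)/\eta_i\to B<\infty$ along some $\eta_i\downarrow0$. By (9), there are $\theta_i$ with $\limsup\|\theta_i\|\le B$ and $\|\nu-K^*\theta_i\|_{\mathcal M}\to0$. A weak limit point has norm at most $B$. It solves $K^*\theta=\nu$ because $\mathcal M$ has dense span.

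For (iii), the unit ball of $\ker K^*$ is feasible for every $w(\eta)$. Any weak limit point of feasible elements as $\eta\downarrow0$ belongs to that ball. ■

**Proof of Theorem 3.1:** Write $K_\tau h=Kh+\tau\langle\nu,h\rangle r$. Let $h$ be feasible for $\omega_\tau(\eta)$, and let $\theta$ be feasible for $w_{\tau'}(\eta)$. Then
$$(\tau-\tau')\langle\nu,h\rangle\langle r,\theta\rangle=\langle\theta,K_\tau h\rangle-\langle K_{\tau'}^*\theta,h\rangle.$$
Each term on the right is at most $\eta$ in absolute value. Taking suprema,
$$|\tau-\tau'|\,\omega_\tau(\eta)\,w_{\tau'}(\eta)\le2\eta. \tag{10}$$
Multiply (10) by the same inequality with $\tau$ and $\tau'$ exchanged. If both points belong to the set in (i), we obtain $|\tau-\tau'|^2t^2\eta^2\le4\eta^2$. This proves (i).

Let $E_i$ be the Borel set of $f$ with $\omega(2^{-i})w(2^{-i})\ge i^22^{-i}$. By (i), it meets every line in the direction $\nu\otimes r$ in measure at most $2/i^2$. By the Borel–Cantelli lemma, $\limsup_iE_i$ is null in that direction. Outside this set, monotonicity gives
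$$\omega(\eta)w(\eta)=O(\eta\log^2(1/\eta))\qquad\text{as }\eta\downarrow0. \tag{11}$$
Lemma 3.1(i) now yields (4). A countable union over $\mathcal N\times\mathcal R$ completes the proof. ■

**Proof of Theorem 3.2:** For $\nu\in\mathcal N\cup\{0\}$, $\nu'\in\mathcal N$ and $r\in\mathcal R$, let $E(\nu,\nu',r)$ be the set of $f$ such that:

- $K^*\theta=\nu$ has a solution with $\langle r,\theta\rangle\ne0$;
- $K^*\theta=\nu'$ has no solution.

This set is Borel. Indeed, existence of a solution with $\|\theta\|\le N$, with or without the constraint $|\langle r,\theta\rangle|\ge1/N$, is a closed condition on $f$ by weak compactness.

Suppose both $f$ and $f+\tau\,\nu'\otimes r$ belong to $E(\nu,\nu',r)$, with $\tau\neq0$. Let $\theta$ be the solution associated with $f$, and let $K_\tau$ be the perturbed operator. Then
$$K_\tau^*\theta=\nu+\tau\langle r,\theta\rangle\nu'.$$
Since $\nu$ is in the range of $K_\tau^*$, so is $\nu'$, a contradiction. Thus each line in the direction $\nu'\otimes r$ meets $E(\nu,\nu',r)$ at most once, and the union of these sets is negligible.

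Take a design outside this union. Suppose $K^*\theta\in\mathcal N\cup\{0\}$ for some $\theta\neq0$. Since $\mathcal R$ has dense span, $\langle r,\theta\rangle\neq0$ for some $r\in\mathcal R$. Every $\nu'\in\mathcal N$ is then in the range of $K^*$. That range is dense, so $K$ is injective and (i) holds. If there is no such $\theta$, then (ii) holds. The statements about $R_n$ follow from Lemma 3.1. ■

**Proof of Proposition 3.1:** Enlarging $\mathcal M$ can only increase the risk, so take $\mathcal M$ to be the unit ball. With $r=\nu$, symmetry gives $\omega_\tau=w_\tau$. Apply (11) and Lemma 3.1(i). ■

**Proof of Proposition 3.2:** Assume $\int f=1$. Let $\hat G(m)$ be the vector whose norm $\hat m$ minimizes. Its expectation $G(m)$ is the coefficient vector of $\Pi_LK(m_0-m)$. Put $\zeta=\sup_{m\in\mathcal M}\|\hat G(m)-G(m)\|$.

An orthonormal basis $\{\chi_i\}$ of the Sobolev space satisfies $\sup_x\sum_i\chi_i^2(x)<\infty$, by Sobolev embedding. Bounding an operator norm by a Hilbert–Schmidt norm, we get
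$$E\zeta^2\le\frac Cn E\Big[\|v^L(Z)\|^2\Big(Y^2+\sum_i\chi_i^2(X)\Big)\Big]\le\frac{CL}n.$$
Since $G(m_0)=0$, the definition of $\hat m$ gives $\|G(\hat m)\|\le2\zeta$. Thus $h=(\hat m-m_0)/2$ belongs to $\mathcal M$ and, for large $n$,
$$\|Kh\|\le\zeta+\|(I-\Pi_L)K\|\le\zeta+n^{-1/2}.$$
By (8), $|\langle\nu,h\rangle|\le(1+\sqrt n\,\zeta)\,\omega(n^{-1/2})$. Take expectations and apply Lemma 3.1(i). ■

**Proof of Theorem 4.1:** Put $\pi_{jk}=\sigma_{jk}^2/s_j^2$, so that $\sum_k\pi_{jk}=1$ and $\pi_{jk}\le1/D_j$. Define
$$A_{kj}=\sqrt{\pi_{jk}}\,(g_{jk}+\xi_{jk}),\qquad S=\operatorname{diag}(s_j).$$
Then $K=AS$. The columns $A_j$ belong to $\ell^2$ almost surely, and the mean matrix $EA$ is Hilbert–Schmidt.

*Part (i), Step 1: decomposition.* Let $\kappa=\sum_{j\ge j_0}1/D_j$. On the columns $j\ge j_0$, the matrix $A-EA$ has row variance sums at most $C\kappa$, column variance sums at most $C$, and total fourth moment at most $C\kappa$. Taking $j_0=1$ in (F1) shows that $A$ is almost surely bounded.

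Fix $\delta\in(0,1/8)$ and take $j_0$ so large that $\kappa<\delta$. For $j\ge j_0$, let $l_j$ be the least integer with $2^{l_j}\ge\delta D_j$. Then $l_j\ge1$ and $2^{l_j}<2\delta D_j$. On these columns write $A-EA=B+B'$, where $B$ keeps the entries with $k\ge2^{l_j}$. The column variance sums of $B'$ are at most $C\delta$. Hence (F1) gives
$$E\|B'\|\le C(\delta^{1/2}+\kappa^{1/4}). \tag{12}$$

*Step 2: a lower bound for $B$.* The rows $2^l\le k<2^{l+1}$ of $B$ involve only the columns in $J_l=\{j\ge j_0:l_j\le l\}$. Each such column has $1/D_j\ge\delta2^{-l}$, so
$$|J_l|\le2^l\kappa/\delta.$$
Put $Q_l(h)=\sum_{j\in J_l}\pi_{j,2^{l+1}}h_j^2$. For these rows, monotonicity and Assumption 4.1(i) give
$$E(Bh)_k^2\ge cQ_l(h),\qquad E(Bh)_k^4\le C\{E(Bh)_k^2\}^2.$$
By the Paley–Zygmund inequality, there are $c_1,c_2>0$, depending only on the moment bounds, such that
$$P\{(Bh)_k^2\ge c_1Q_l(h)\}\ge2c_2.$$

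The sets $\{y\in\mathbb R^{J_l}:|\langle y,h\rangle|\ge t\}$ have VC dimension at most $C|J_l|$. Apply (F2) to the $2^{l-1}$ even rows in the range. If $\kappa/\delta$ is small enough, then with probability at least $1-\exp(-c2^l)$, simultaneously for all $h$,
$$\sum_{\substack{2^l\le k<2^{l+1}\\k\text{ even}}}(Bh)_k^2\ge c_1c_22^{l-1}Q_l(h). \tag{13}$$
The set $J_l$ is empty unless $2^l\ge\delta/\kappa$. Thus (13) holds for all $l$ with probability tending to one as $j_0\to\infty$. Monotonicity also gives
$$\sum_{l\ge l_j}2^{l+1}\pi_{j,2^{l+1}}\ge\sum_{k\ge2^{l_j+1}}\pi_{jk}\ge1-4\delta\ge\frac12.$$
Let the subscript $\mathrm{ev}$ denote restriction to even rows. Summing (13) over $l$ yields $\|B_{\rm ev}h\|\ge c_3\|h\|$, where $c_3$ depends on neither $\delta$ nor $j_0$.

The norm of $EA$ on the columns $j\ge j_0$ tends to zero. Apply Markov's inequality to (12), let $j_0\to\infty$, and then let $\delta\downarrow0$. We conclude that, almost surely, there is a $j_0$ such that $A_{\rm ev}$ is bounded below on $\{h:h_j=0\text{ for }j<j_0\}$.

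*Step 3: range and kernel.* By Step 2, $A$ has closed range and $A_{\rm ev}$ has a finite dimensional kernel. If the range of $A$ had finite codimension, it would contain an infinite dimensional space of vectors supported on odd coordinates. The preimage of that space would lie in $\ker A_{\rm ev}$, which is impossible. So the range has infinite codimension.

Let $V_j$ be the closed span of $\{A_i:i>j\}$. It is almost surely a proper subspace, and it is independent of $A_j$. Condition on the later columns and choose a nonzero $y\perp V_j$. The variable $\langle y,A_j\rangle$ is a sum of independent terms, at least one of them atomless. Hence $P(A_j\in V_j)=0$ for every $j$.

If $Ah=0$ and $j$ were the first nonzero coordinate of $h$, we would have $A_j\in V_j$. Thus $A$ is almost surely injective. Having closed range, it is bounded below, and $A^*$ is onto with an infinite dimensional kernel. All three claims follow from $K=AS$ and $K^*=SA^*$.

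*Part (ii).* Fix $k$. By Assumption 4.1(i) and (iii),
$$T_J\equiv\sum_{j\le J}\pi_{jk}E\xi_{jk}^2\to\infty.$$
Define $\beta_j^J=\sqrt{\pi_{jk}}\,\xi_{jk}/T_J$ for $j\le J$. The vectors $\beta_j^JA_j$ are independent, and their means add up to $e_k$. Also $E[\xi_{jk}^2\|A_j\|^2]\le C$. Therefore
$$E\|\beta^J\|^2=\frac1{T_J},\qquad E\Big\|\sum_{j\le J}\beta_j^JA_j-e_k\Big\|^2\le\frac C{T_J}.$$
Along a subsequence, both norms tend to zero almost surely. Intersect these events over $k$.

On the resulting event, suppose $K^*\theta=\nu\in\mathcal S$. Then $y_j\equiv\nu_j/s_j=\langle A_j,\theta\rangle$ is square summable. For every $k$,
$$\langle\theta,e_k\rangle=\lim_J\sum_{j\le J}\beta_j^J\langle A_j,\theta\rangle=\lim_J\langle\beta^J,y\rangle=0.$$
Thus $\theta=0$.

It remains to treat a fixed $\nu\notin\mathcal S$. Keep $y_j=\nu_j/s_j$ and now set $\beta_j^J=y_j/\sum_{i\le J}y_i^2$ for $j\le J$. These coefficients are nonrandom, and
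$$E\Big\|\sum_{j\le J}\beta_j^JA_j\Big\|^2\le C\|\beta^J\|^2\to0.$$
So the sum tends to zero almost surely along a subsequence. Its inner product with a solution $\theta$ would equal one for all large $J$, a contradiction. ■

**Proof of Proposition 4.1:** Assumption 4.1(iii) holds because $\Phi$ is increasing and Lipschitz on $[1,\infty)$. We use $\#\{k:b_k\le t\}\asymp t^{d_z/2}$ for $t\ge1$, and $a_j\asymp j^{2/d_x}$.

Let $\Phi(t)=t^\rho$. If $b_k\le a_j$, then
$$\Phi(a_j+b_k)-\Phi(a_j+1)\asymp(b_k-1)a_j^{\rho-1}.$$
These terms contribute to $D_j$ an amount of order $a_j^{(1-\rho)d_z/2}$. If $b_k>a_j$, the difference is at least $\rho(b_k-1)(2b_k)^{\rho-1}$, so the remaining terms contribute $O(1)$. Hence $D_j\asymp j^{(1-\rho)d_z/d_x}$.

For the Matérn field, $D_j=\sum_k\{(a_j+1)/(a_j+b_k)\}^p\asymp a_j^{d_z/2}\asymp j^{d_z/d_x}$. ■

The proof of Theorem 4.2 needs an invertibility bound that uses only the randomness in diagonal blocks.

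**Lemma B.1.** *Let $M$ be a $J\times J$ matrix of independent centered normal entries with variances at most one. Partition $\{1,\dots,J\}$ into $N$ blocks. Suppose the variances in the $i$th diagonal block are at least $e^{-\Delta_i}$. With probability at least $1-2J^{-2}$,*
$$\|M^{-1}\|\le(N^22^{N+1}J^6)^N\exp\Big(\frac12\sum_i\Delta_i\Big).$$

**Proof:** Consider first a square matrix $H$ of size at most $J$, with independent normal entries of arbitrary means and standard deviations at least $s$. The norm of a row of $H^{-1}$ is the reciprocal of the distance from the corresponding column of $H$ to the span of the others. Given the other columns, this distance is the absolute value of a normal variable with standard deviation at least $s$. A union bound gives
$$P(\|H^{-1}\|>x)\le J^{3/2}/(sx). \tag{14}$$

For a set $I$ of blocks, let $M_I$ be the corresponding principal submatrix. All these matrices are almost surely invertible. For $i\in I$, put $I'=I\setminus\{i\}$ and
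$$H_{I,i}=M_{ii}-M_{iI'}M_{I'}^{-1}M_{I'i},$$
where the subtracted term is zero if $I'$ is empty. That term is independent of $M_{ii}$, so (14) applies conditionally. There are at most $N2^N$ pairs $(I,i)$. With probability at least $1-J^{-2}$, all of them satisfy
$$\|H_{I,i}^{-1}\|\le x_i\equiv N2^NJ^4e^{\Delta_i/2}.$$
By Markov's inequality, $\|M\|\le J^2$ with probability at least $1-J^{-2}$.

The $i$th block row of $M_I^{-1}$ consists of $H_{I,i}^{-1}$ and $-H_{I,i}^{-1}M_{iI'}M_{I'}^{-1}$. On the two events above, therefore,
$$\|M_I^{-1}\|\le\sum_{i\in I}x_i\big(1+J^2\|M_{I\setminus\{i\}}^{-1}\|\big).$$
Induction on $|I|$ gives $\|M_I^{-1}\|\le\prod_{i\in I}(2NJ^2x_i)$, which is the claim. ■

**Proof of Theorem 4.2:** We first show that, for any fixed nonzero $\nu\in L^2(\mathcal X)$, almost surely
$$\omega(\eta)\ge\eta^{\gamma+o(1)}\qquad\text{as }\eta\downarrow0. \tag{15}$$
By the Cameron–Martin theorem, we may set $g=0$ for this purpose.

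Choose a coordinate at which $\nu$ is nonzero and relabel it $0$. Number the remaining columns $1,2,\dots$ in their original order. This does not affect the asymptotics of $a_j$. Since $\Phi$ is Lipschitz, $\sigma_{0k}\le C\sigma_{1k}$.

*Step 1: row and column weights.* Put $t_j=a_j+b_j$ and $\ell_j=\Phi(t_j)$. Let $a(t)$ be the piecewise linear function with $a(t_j)=a_j$, and let $b(t)=t-a(t)$. Both are nondecreasing, and $a(t)/t\to\gamma$. Define
$$p_j=\int_{t_1}^{t_j}\Phi'(t)\,da(t),\qquad q_k=\Phi(t_1)+\int_{t_1}^{t_k}\Phi'(t)\,db(t).$$
These sequences are nondecreasing, with $p_1=0$ and $p_j+q_j=\ell_j$. For $j\le k$,
$$\Phi(a_j+b_k)-p_j-q_k=\int_{t_j}^{t_k}\{\Phi'(a_j+b(t))-\Phi'(t)\}\,db(t).$$
On the range of integration, $t_j\le a_j+b(t)\le t$. Using concavity, and arguing symmetrically for $j>k$, we obtain for all $j,k\ge1$
$$0\le\Phi(a_j+b_k)-p_j-q_k\le|\Phi'(t_j)-\Phi'(t_k)|\,|t_j-t_k|. \tag{16}$$

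Integration by parts gives
$$T\Phi'(T)+\int_{t_1}^Tt\,(-d\Phi'(t))=\Phi(T)+O(1), \tag{17}$$
and both terms on the left are nonnegative. For any $\varepsilon>0$, we have $|a(t)-\gamma t|\le\varepsilon t+C_\varepsilon$. Integrating $\int\Phi'\,d(a(t)-\gamma t)$ by parts and using (17) shows that $|p_J-\gamma\ell_J|\le\varepsilon\ell_J+C'_\varepsilon$. Also $t_{J+1}/t_J\to1$, so (17) gives $\ell_{J+1}-\ell_J\le\Phi'(t_J)(t_{J+1}-t_J)=o(\ell_J)$. Together with Assumption 4.2(ii), these facts yield
$$p_J/\ell_J\to\gamma,\qquad\ell_{J+1}/\ell_J\to1,\qquad(\log J)^2=o(\ell_J). \tag{18}$$

*Step 2: inversion.* Fix $\delta\in(0,1)$; constants may now depend on $\delta$. Define
$$M_{kj}=e^{(p_j+q_k)/2}K_{kj},\qquad1\le j,k\le J.$$
By (16), all variances are at most one. Group the indices by the interval $[(1+\delta)^i,(1+\delta)^{i+1})$ that contains $t_j$. There are $N=O(\log J)$ nonempty blocks.

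Let $t'$ and $t''$ be the smallest and largest values of $t_j$ in block $i$. By (16), Lemma B.1 applies with
$$\Delta_i=\delta t'\{\Phi'(t')-\Phi'(t'')\}\le\delta\int_{t'}^{t''}t\,(-d\Phi'(t)).$$
By (17), $\sum_i\Delta_i\le\delta\ell_J+O(1)$. The prefactor in Lemma B.1 is $\exp\{O(\log^2J)\}$. By (18), for large $J$ and with probability at least $1-2J^{-2}$,
$$\|M^{-1}\|\le e^{\delta\ell_J}. \tag{19}$$

*Step 3: an approximate null vector.* Let $y_k=e^{q_k/2}K_{k0}$ for $k\le J$. This vector is independent of $M$. Its entries have bounded variances, by (16) with $j=1$. Set $\tilde h=-M^{-1}y$ and
$$h_0=1,\qquad h_j=e^{p_j/2}\tilde h_j\quad(1\le j\le J),\qquad h_j=0\quad(j>J).$$
Then $(Kh)_k=0$ for all $k\le J$. By (19) and Markov's inequality, with probability $1-O(J^{-2})$,
$$\|\tilde h\|\le J^2e^{\delta\ell_J},\qquad\Big(\sum_ja_j^\alpha h_j^2\Big)^{1/2}\le J^Ce^{p_J/2+\delta\ell_J}. \tag{20}$$

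For $1\le j\le J<k$, inequality (16) gives $e^{p_j}\sigma_{jk}^2\le e^{-q_J}$. Monotonicity gives $e^{p_j}\sigma_{jk}^2\le e^{p_J}\sigma_{1k}^2$. Taking the geometric mean of these bounds with weights $1-\delta$ and $\delta$,
$$\sum_{k>J}e^{p_j}\sigma_{jk}^2\le e^{-q_J+\delta\ell_J}\sum_k\sigma_{1k}^{2\delta}\le Ce^{-q_J+\delta\ell_J}.$$
The same bound holds for column $0$, with $p_0=0$. The rows $k>J$ are independent of $h$, so
$$E\big[\|Kh\|^2\,\big|\,h\big]\le C(1+\|\tilde h\|^2)e^{-q_J+\delta\ell_J}.$$
Thus, with probability $1-O(J^{-2})$,
$$\|Kh\|\le J^Ce^{-q_J/2+3\delta\ell_J/2}. \tag{21}$$

Given $M$, the variable $\langle\nu,h\rangle$ is normal, possibly degenerate, with mean $\nu_0\neq0$. At distance at least $|\nu_0|/2$ from its mean, a normal density is at most $C/|\nu_0|$, whatever the variance. Therefore, with probability $1-O(J^{-2})$,
$$|\langle\nu,h\rangle|\ge|\nu_0|J^{-2}. \tag{22}$$

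By the Borel–Cantelli lemma, (20)–(22) almost surely hold for all large $J$. Multiply $h$ by $e^{-p_J/2-2\delta\ell_J}$. For large $J$ the result belongs to $\mathcal M$, by (20) and Assumption 4.2(iii). By (21), its image under $K$ has norm at most $e^{-\ell_J/2}$. Hence (18) and (22) give
$$\omega(e^{-\ell_J/2})\ge e^{-(\gamma/2+3\delta)\ell_J}$$
for all large $J$. Since $\omega$ is monotone and $\ell_{J+1}/\ell_J\to1$, letting $\delta\downarrow0$ along a sequence proves (15).

*Step 4: the width and the upper bounds.* Exchange the roles of $X$ and $Z$ in Steps 1–3, with the unit ball of $L^2(\mathcal Z)$ in place of $\mathcal M$. Since $\|\cdot\|_{\mathcal M}\le\|\cdot\|$, every fixed nonzero $r$ almost surely satisfies
$$w(\eta)\ge\eta^{1-\gamma+o(1)}. \tag{23}$$

By hypothesis, $\nu\otimes v_1$ and $u_1\otimes r$ belong to the Cameron–Martin space of $f$. They are continuous because $\sum\sigma_{jk}^2<\infty$ and the bases are uniformly bounded. By Remark 3.1, (11) holds almost surely for both pairs $(\nu,v_1)$ and $(u_1,r)$.

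Combining the first with (23) for $v_1$ gives $\omega(\eta)\le\eta^{\gamma-o(1)}$. Combining the second with (15) for $u_1$ gives $w(\eta)\le\eta^{1-\gamma-o(1)}$. Lemma 3.1(i) now proves (5).

Finally, Assumption 4.2 gives $E\sum_{j,k}k^{2q}K_{kj}^2<\infty$ for every $q$. Hence almost surely $\|(I-\Pi_L)K\|=O(L^{-q})$ for every $q$, and Proposition 3.2 applies. ■

## References

Ai, C., and X. Chen, 2003, Efficient estimation of models with conditional moment restrictions containing unknown functions, *Econometrica* 71, 1795–1843.

Andrews, D. W. K., 2011, Examples of $L^2$-complete and boundedly-complete distributions, Cowles Foundation Discussion Paper 1801.

Aronszajn, N., 1976, Differentiability of Lipschitzian mappings between Banach spaces, *Studia Mathematica* 57, 147–190.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara, 2022, Inference on strongly identified functionals of weakly identified functions, arXiv:2208.08291.

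Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara, 2023, Source condition double robust inference on functionals of inverse problems, arXiv:2307.13793.

Boucheron, S., G. Lugosi, and P. Massart, 2013, *Concentration Inequalities*, Oxford University Press.

Breunig, C., and J. Johannes, 2016, Adaptive estimation of functionals in nonparametric instrumental regression, *Econometric Theory* 32, 612–654.

Chen, X., V. Chernozhukov, S. Lee, and W. K. Newey, 2014, Local identification of nonparametric and semiparametric models, *Econometrica* 82, 785–809.

Chen, X., and M. Reiss, 2011, On rate optimality for ill-posed inverse problems in econometrics, *Econometric Theory* 27, 497–521.

Chen, X., and A. Santos, 2018, Overidentification in regular models, *Econometrica* 86, 1771–1817.

Cook, N., 2018, Lower bounds for the smallest singular value of structured random matrices, *Annals of Probability* 46, 3442–3500.

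Donoho, D. L., 1994, Statistical estimation and optimal recovery, *Annals of Statistics* 22, 238–270.

Graham, E., and A. Rotnitzky, 2026, On local inference for functionals of ill-posed inverse problems, arXiv:2610.19350.

Koltchinskii, V., and S. Mendelson, 2015, Bounding the smallest singular value of a random matrix without concentration, *International Mathematics Research Notices* 2015, 12991–13008.

Latała, R., 2005, Some estimates of norms of random matrices, *Proceedings of the American Mathematical Society* 133, 1273–1282.

Newey, W. K., and J. L. Powell, 2003, Instrumental variable estimation of nonparametric models, *Econometrica* 71, 1565–1578.

Olschowka, M., and A. Neumaier, 1996, A new pivoting strategy for Gaussian elimination, *Linear Algebra and its Applications* 240, 131–151.

Sankar, A., D. A. Spielman, and S.-H. Teng, 2006, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM Journal on Matrix Analysis and Applications* 28, 446–476.

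Santos, A., 2011, Instrumental variable methods for recovering continuous linear functionals, *Journal of Econometrics* 161, 129–146.

Severini, T. A., and G. Tripathi, 2012, Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors, *Journal of Econometrics* 170, 491–498.

Simon, B., and T. Wolff, 1986, Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians, *Communications on Pure and Applied Mathematics* 39, 75–90.

Stinchcombe, M. B., Some genericity analyses in nonparametric statistics, working paper, University of Texas at Austin.
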